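\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal D}
\newcommand{\Od}{\mathcal O}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bK}{\mathbb K}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\av}{\operatorname{av}}
\newcommand{\Sym}{\operatorname{Sym}_2}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Almost exponential instability of the wavenumber\\ of a penetrable obstacle of unknown shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately boundary measurements determine the constant wavenumber of a planar penetrable obstacle whose shape is also unknown. This number is Lipschitz stable if the shape is given, and H\"older stable in the Born approximation even if it is not. We prove that for the Helmholtz equation itself it is almost exponentially unstable. For every $m$, we construct strictly convex obstacles, $C^m$-close to a disk, whose full Robin-to-Dirichlet operators differ by at most $\varepsilon$ while their wavenumbers differ by $\exp(-C(\log\log\frac1\varepsilon)^2)$. No method can therefore guarantee an error bounded by a power of the noise level. The proof hides a dilation of the interior field behind a cascade of boundary corrugations with decreasing frequencies.
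\end{abstract}

\section{Introduction}

\subsection{Motivations}

A homogeneous penetrable obstacle is described by a shape and by one complex number, its wavenumber, which identifies the material. Complete measurements at one frequency determine both \cite{Isakov,BIY}, whereas one plane wave need not even determine the shape \cite{WY}.

Bonnafont, Caubet, Grima and Tridon \cite{BCGT} reconstruct the two unknowns together from noisy data. They represent the boundary by a truncated Fourier series and minimize moments of a Kohn--Vogelius functional. They hope that the joint reconstruction makes the wavenumber easier to find, and they observe that its computation is very sensitive to the shape. This raises a question which does not depend on the algorithm: \emph{how robustly do the data determine the wavenumber when the shape is unknown?}

The existing theory points in two directions. Finitely many constants on a known partition are Lipschitz stable \cite{AV,BdHQ}. Shapes and general coefficients satisfy logarithmic estimates \cite{A88,ADC,BIY}, and a logarithmic modulus is unavoidable by the work of Mandache \cite{Mandache}, Di Cristo and Rondi \cite{DCR}, and Koch, R\"uland and Salo \cite{KRS}.

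These lower bounds compare the metric entropy of an infinite-dimensional class with that of the data. They give no information on a single parameter. Moreover, such arguments apply equally to the Born approximation, where the wavenumber is H\"older stable (Proposition~\ref{prop:stable}). The closest result on a scalar quantity that we know of is due to Alessandrini and Cabib \cite{AC}. It shows that averages of a conductivity are unstable when no uniform regularity is assumed. For smooth convex obstacles, one could still expect the fine details of the boundary to be lost and the material to be found accurately.

We show that this expectation is false: in the worst case, the wavenumber is nearly as unstable as the shape. To our knowledge, this is the first such lower bound for one constant in a compact class of smooth scatterers. The instability is a purely nonlinear effect.

The proof starts from the fact that changing the wavenumber amounts to dilating the interior field, as in cloaking by a change of variables \cite{GLU}. This is equivalent to a small change in the transmission conditions. A periodic corrugation also acts as an effective transmission condition (see \cite{DHJ} for thin periodic interfaces), and we make the two effects cancel. Following an idea of Nash \cite{Nash}, we remove the error by the quadratic effect of new oscillations, and iterate. Here, however, the frequencies \emph{decrease} from one step to the next, and the amplitudes come from duality and an inequality for Laurent polynomials.

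Section~\ref{sec:main} states the results, first for deterministic data and then for random noise. Section~\ref{sec:proofs} contains the proofs.

\subsection{Notations and setting of the inverse problem}

\paragraph{Notations.}
Let $\D\subset\bR^2$ be a bounded Lipschitz domain containing the closed unit disk $\mathbb B$. Any other disk can be treated by scaling. For a small periodic function $f$, we set in polar coordinates
\[
\Od_f=\{r\le 1+f(\theta)\}.
\]
We fix the exterior wavenumber $k_2$ and a reference interior wavenumber $k_1$, both with positive real part. We assume that one of the following holds.
\begin{itemize}
\item \emph{Absorbing case:} $\Im k_1>0$, $\Im k_2\ge0$ and $\Im(k_1^2-k_2^2)\neq0$. We then put $\bK=\bC$.
\item \emph{Lossless case:} $k_1$ and $k_2$ are real and distinct. We then put $\bK=\bR$.
\end{itemize}
All pairings are bilinear. We write $\av$ for the mean in $\theta$, $\Sym(\bK)$ for the symmetric $2\times2$ matrices, and $X:X'=\operatorname{tr}(X^TX')$.

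\paragraph{Setting of the inverse problem.}
For an obstacle $\Od$ with wavenumber $\kappa$, let $k=\kappa$ in $\Od$ and $k=k_2$ outside. The field generated by $h\in H^{-1/2}(\partial\D)$ is the solution $u\in H^1(\D)$ of
\begin{equation}\label{eq:forward}
\Delta u+k^2u=0\ \text{ in }\D,\qquad \partial_{\rm n}u-ik_2u=h\ \text{ on }\partial\D .
\end{equation}
The data are the Robin-to-Dirichlet operator $\Lambda_{\Od,\kappa}:h\mapsto u|_{\partial\D}$, with the operator norm from $H^{-1/2}$ to $H^{1/2}$.

Problem \eqref{eq:forward} is well posed for $(\mathbb B,k_1)$, by the Fredholm alternative and unique continuation. Since $H^1\subset L^4$, its bilinear form depends continuously on $k^2\in L^2$. It is therefore uniformly well posed for $(\Od_f,\kappa)$, with continuous dependence, when $\|f\|_\infty+|\kappa-k_1|$ is small. For two media with fields $u$ and $\tilde u$, the weak formulations give
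\begin{equation}\label{eq:aless}
\langle(\Lambda-\tilde\Lambda)h,\tilde h\rangle=\int_\D(k^2-\tilde k^2)\,u\tilde u .
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Deterministic case}

\begin{theorem}[Instability of the wavenumber]\label{thm:main}
Let $m\ge2$ be an integer. There are $C,\varepsilon_0>0$, depending only on $m,k_1,k_2$ and $\D$, with the following property. For $0<\varepsilon<\varepsilon_0$, put
\[
\eta_\varepsilon=\exp\big(-C(\log\log\tfrac1\varepsilon)^2\big).
\]
For every $\tilde k_1\in\bK$ with $|\tilde k_1-k_1|\le\eta_\varepsilon$, there are positive trigonometric polynomials $f,\tilde f$, of degree at most $1/\eta_\varepsilon$ and of $C^m$ norm at most $1/|\log\varepsilon|$, such that
\[
\|\Lambda_{\Od_f,k_1}-\Lambda_{\Od_{\tilde f},\tilde k_1}\|\le\varepsilon .
\]
\end{theorem}

The obstacles are smooth and strictly convex, and belong to the Fourier parametrization of \cite{BCGT}. The theorem excludes every stability estimate for the wavenumber with modulus $\varepsilon^a$, or even $\exp(-|\log\varepsilon|^a)$, with $a>0$. It applies a fortiori to fewer sensors or fewer incident waves.

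Both the unknown shape and the nonlinearity are needed. To state this, let $u^0_h$ solve \eqref{eq:forward} without obstacle, and define the Born data by
\[
\langle\mathcal B_{\Od,\kappa}h,h'\rangle=(\kappa^2-k_2^2)\int_\Od u^0_hu^0_{h'} .
\]

\begin{proposition}[Two stable problems]\label{prop:stable}
There are $C,a>0$ such that the following holds for $\kappa,\kappa'$ close to $k_1$.
\begin{enumerate}
\item If $\|f\|_\infty$ is small, then $|\kappa-\kappa'|\le C\|\Lambda_{\Od_f,\kappa}-\Lambda_{\Od_f,\kappa'}\|$.
\item For all measurable $\Od,\Od'\subset\D$ containing $\mathbb B$, we have $|\kappa-\kappa'|\le C\|\mathcal B_{\Od,\kappa}-\mathcal B_{\Od',\kappa'}\|^a$.
\end{enumerate}
\end{proposition}

In the Born approximation, the total contrast $\int_\D(k^2-k_2^2)$ is a single entry of the data, obtained from the waves $e^{\pm ik_2x_1}$. Even this quantity is unstable for the true equation.

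\begin{corollary}[Instability of the total contrast]\label{cor:mean}
In the absorbing case, $\tilde k_1$ can be chosen in Theorem~\ref{thm:main} so that $|\int_\D(k^2-\tilde k^2)|\ge c_0\eta_\varepsilon$, with $c_0>0$ independent of $\varepsilon$.
\end{corollary}

\begin{remark}
The stability theorem of \cite{BIY} for potentials in $H^s\cap L^p$, with $s<1/2$ and $p>2$, applies to our media. It bounds the error on the wavenumber by a negative power of $|\log\varepsilon|$. Since $\eta_\varepsilon=|\log\varepsilon|^{-C\log|\log\varepsilon|}$, Theorem~\ref{thm:main} is optimal up to the double logarithm in this exponent. We do not know whether that factor can be removed. The theorem is a worst-case statement, in which both obstacles depend on $\varepsilon$. We do not treat dimension three, or absorbing media with $k_1^2-k_2^2$ real.
\end{remark}

\subsection{Case with uncertainties}

Let $h_j,h_j'$ be chosen in the unit ball of $H^{-1/2}(\partial\D)$. Suppose that we observe
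\[
\langle\Lambda_{\Od,\kappa}h_j,h_j'\rangle+\varepsilon\,\Xi_j,\qquad 1\le j\le1/\varepsilon,
\]
where the $\Xi_j$ are independent standard complex Gaussian variables.

\begin{corollary}[Limit of robust reconstruction]\label{cor:noise}
Let $m\ge2$. There is $C>0$ such that, for small $\varepsilon$ and every estimator $\hat\kappa$ based on these observations, some strictly convex $\Od_f$ with $\|f\|_{C^m}\le1$ and some $\kappa\in\bK$ close to $k_1$ satisfy
\[
\mathbb P\Big(|\hat\kappa-\kappa|\ge\exp\big(-C(\log\log\tfrac1\varepsilon)^2\big)\Big)\ge\frac13 .
\]
\end{corollary}

This bound holds for every choice of cost functional, regularization and descent method.

\section{Proofs}\label{sec:proofs}

Throughout, $L$ is a large integer, and
\[
i_*=\lceil9\log L\rceil,\qquad K_i=L^{9(i_*+1-i)}\quad(0\le i\le i_*),\qquad N=K_0^2,\qquad\delta=N^{-m-1}.
\]
Thus $\log N\lesssim(\log L)^2$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $m,k_1,k_2,\D$. The letter $B$ denotes a power $N^{C}$, where $C$ has the same dependence and may change from line to line. The letter $K$ denotes one of the $K_i$.

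The reference corrugation is
\[
f_0(\theta)=\delta\beta(N\theta),\qquad\beta(x)=\tfrac12+\tfrac1{16}(\cos x+\cos2x).
\]
Let $0<\sigma\le\delta^2$. This parameter will be fixed in Lemma~\ref{lem:normal}, and no constant or exponent in the above conventions depends on it. A \emph{$K$-medium} is a pair $(f,\kappa)$, where $\kappa\in\bK$, $f$ is a real even trigonometric polynomial of period $2\pi/K$ and degree at most $5N$, and
\[
\|f-f_0\|_\infty\le\sigma,\qquad|\kappa-k_1|\le\sigma .
\]

\subsection{Reminder on Laurent polynomials}

The following lemma is a variant of the Bernstein--Walsh inequality \cite{Ransford}.

\begin{lemma}\label{lem:laurent}
Let $I=[L^{-2},L^2]$, $p(x)=\sum_{|j|\le L}p_jx^j$ and $p_-(x)=\sum_{j\le0}p_jx^j$.
\begin{enumerate}
\item If $|x|=1$ or $\operatorname{dist}(x,I)\le L^{-4}$, then $|p(x)|\lesssim\sup_I|p|$.
\item If each point of $I$ is within $6L^{-6}$ of a set $I'\subset I$, then $\sup_I|p_-|\lesssim L\sup_{I'}|p|$.
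\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathfrak g$ be the Green function of $\bC\setminus I$ with pole at infinity. Its explicit formula gives $\mathfrak g(x)\lesssim L^{-1}\operatorname{dist}(x,I)^{1/2}$. The interval $I$ is invariant under $x\mapsto1/x$, so the maximum principle gives
\[
|p(x)|\le e^{L\mathfrak g(x)+L\mathfrak g(1/x)}\sup_I|p| .
\]
For the points in the first assertion, both $x$ and $1/x$ are within distance $2$ of $I$. This proves it.

Cauchy's estimates now give $\sup_I|p'|\lesssim L^4\sup_I|p|$ and $|p_j|\lesssim\sup_I|p|$. The former implies $\sup_I|p|\le2\sup_{I'}|p|$. The latter bounds $p_-$ for $x\ge1$, and $p-p_-$ for $x\le1$, by a constant times $L\sup_I|p|$.
\end{proof}

\subsection{The effective matrix of a corrugated interface}

Fix $\ell>0$ such that $\{r\le e^\ell\}\subset\D$, and put $y=\log r$. For a $K$-medium, let $c=\kappa^2-k_2^2$ and $H=\log(1+f)$, so that $\delta/4<H<3\delta/4$. For $y<\ell$, the Helmholtz equation reads
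\begin{equation}\label{eq:cyl}
(-\partial_\theta^2-\partial_y^2-q)u=Wu,\qquad
q=e^{2y}(\kappa^2\mathbf 1_{y<0}+k_2^2\mathbf 1_{0<y<\ell}),\qquad
W=ce^{2y}\mathbf 1_{0<y<H(\theta)} .
\end{equation}

\paragraph{One-dimensional kernels.}
Let $\Sigma=\{|\zeta|\ge L^2,\ |\arg\zeta|\le\pi/6\}$. For $\zeta\in\Sigma$, let $g(\zeta;y,y')$ be the kernel of $(-\partial_y^2+\zeta^2-q)^{-1}$ on $\bR$. Since $q\in L^1\cap L^\infty$, the Neumann series shows that $g$ is holomorphic in $(\zeta,\kappa)$ and that
\begin{equation}\label{eq:g}
|g|\le\frac{e^{-\Re\zeta|y-y'|}}{|\zeta|},\qquad
\Big|g-\frac{e^{-\zeta|y-y'|}}{2\zeta}\Big|\lesssim|\zeta|^{-2},\qquad|\partial_yg|\lesssim1 .
\end{equation}
Let $\psi_\pm$ be the solutions of the homogeneous equation that behave like $e^{\mp\zeta y}$ at $\pm\infty$. Their Volterra equations give $\psi_\pm=e^{\mp\zeta y}(1+O(|\zeta|^{-1}))$ and $|\psi_\pm'|\lesssim|\zeta e^{\mp\zeta y}|$. Put $m_\pm=\mp\psi_\pm'(0)/\psi_\pm(0)$.

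For $\zeta\in\bC$, let the row vector $Y(\zeta)=(Y_0,Y_1)$ solve
\[
Y''=(\zeta^2-k_2^2e^{2y})Y,\qquad Y|_{y=0}=(1,0),\qquad Y'|_{y=0}=(0,1/\delta).
\]
With $y_<=\min(y,y')$ and $y_>=\max(y,y')$, define another fundamental solution on $[0,\delta]$ by
\[
g_\circ(\zeta;y,y')=\tfrac\delta2\big(Y_1(y_<)Y_0(y_>)-Y_0(y_<)Y_1(y_>)\big).
\]
Both $Y$ and $g_\circ$ are even and entire in $\zeta$. For $|\zeta|\le K_0$ and $y,y'\in[0,\delta]$,
\begin{equation}\label{eq:Y}
Y=(1,y/\delta)+O(\delta^2N),\qquad|g_\circ|\lesssim\delta,\qquad|\partial_yg_\circ|\lesssim1 .
\end{equation}
On $[0,\delta]^2$ we have $g=(Y_0+\delta m_-Y_1)(y_<)\,(Y_0-\delta m_+Y_1)(y_>)/(m_-+m_+)$. Equivalently,
\begin{equation}\label{eq:split}
g=g_\circ+Y(y)\,\Gamma(\zeta)\,Y(y')^T,\qquad
\Gamma=\frac1{m_-+m_+}\begin{pmatrix}1&\frac\delta2(m_--m_+)\\ \frac\delta2(m_--m_+)&-\delta^2m_-m_+\end{pmatrix}.
\end{equation}

Up to an exponentially small error, $\Gamma$ extends from the sector to an annulus.

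\begin{lemma}\label{lem:sharp}
There is a symmetric matrix $\Gamma^\sharp(\zeta)$, holomorphic for $L^2\le|\zeta|\le K_0$, such that
\[
2\zeta\,\Gamma^\sharp(\zeta)=\operatorname{diag}(1,0)+O(L^{-4}).
\]
If in addition $\zeta\in\Sigma$, then $\Gamma(\zeta)=\Gamma^\sharp(\zeta)+O(e^{-L})$.
\end{lemma}

\begin{proof}
Consider the truncated Bessel series
\[
\phi_\kappa(\zeta,y)=\sum_{j=0}^L\frac{(-\kappa^2e^{2y}/4)^j}{j!\,(\zeta+1)\cdots(\zeta+j)} .
\]
For $|\zeta|\ge L^2$ and $y\le\ell$, both $\phi_\kappa-1$ and $\partial_y\phi_\kappa$ are $O(|\zeta|^{-1})$. Applying $\partial_y^2-\zeta^2+\kappa^2e^{2y}$ to $e^{\zeta y}\phi_\kappa$ leaves only a contribution from $j=L$, which is $O(e^{-L}|e^{\zeta y}|)$.

We integrate the derivative of the Wronskian of $\psi_-$ and $e^{\zeta y}\phi_\kappa(\zeta,y)$ over $(-\infty,0)$. We do the same for $\psi_+$ and $e^{-\zeta y}\phi_{k_2}(-\zeta,y)$ over $(0,\ell)$, where the term at $\ell$ is $O(|\zeta|e^{-2\ell\Re\zeta})$. For $\zeta\in\Sigma$ this gives $m_\pm=m_\pm^\sharp+O(e^{-L})$, with
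\[
m_-^\sharp=\zeta+\partial_y\log\phi_\kappa(\zeta,0),\qquad m_+^\sharp=\zeta-\partial_y\log\phi_{k_2}(-\zeta,0).
\]
These functions are holomorphic and equal to $\zeta+O(|\zeta|^{-1})$ for $|\zeta|\ge L^2$. Define $\Gamma^\sharp$ by inserting them in \eqref{eq:split}.
\end{proof}

\paragraph{Elimination of the nonzero harmonics.}
Let $L^2_K$ be the space of square integrable functions on the strip $0<y<\delta$ with period $2\pi/K$ in $\theta$. For scalar or row-valued functions, put $\langle w,w'\rangle=\int_0^\delta\av(w^Tw')\,dy$.

For complex $|\xi|\le K/4$, let $G_\circ(\xi)$ act on the coefficient of $e^{ij\theta}$, $j\in K\bZ$, by the kernel
\[
g(j+\xi)\ \text{ if }j>0,\qquad g_\circ(\xi)\ \text{ if }j=0,\qquad g(-j-\xi)\ \text{ if }j<0 .
\]
It is holomorphic in $\xi$, Lipschitz in $\kappa$, and has norm $O(\delta/K)$ on $L^2_K$. It is a right inverse of $-(\partial_\theta+i\xi)^2-\partial_y^2-k_2^2e^{2y}$ in the strip. We define
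\[
G=(1-G_\circ W)^{-1}G_\circ,\qquad U=(1-G_\circ W)^{-1}Y,\qquad M(\xi)=\langle Y(\xi),WU(\xi)\rangle .
\]
The $2\times2$ matrix $M=O(\delta)$ is the \emph{effective matrix}. It is unchanged, on the smaller disk, if we regard the medium as a $K'$-medium with $K'<K$.

Transposition and the reflection $\theta\mapsto-\theta$ each turn $G_\circ(\xi)$ and $G(\xi)$ into $G_\circ(-\xi)$ and $G(-\xi)$. The reflection also turns $U(\xi)$ into $U(-\xi)$. In the lossless case, complex conjugation replaces $\xi$ by $-\bar\xi$. Consequently $X=M$ satisfies
\begin{equation}\label{eq:sym}
X(\xi)^T=X(\xi)=X(-\xi),\qquad\text{and}\qquad X(\bar\xi)=\overline{X(\xi)}\ \text{ if }\bK=\bR .
\end{equation}

Let $\chi(y)$ be a cutoff at scale $\delta$, supported in $(0,\delta)$ and equal to $1$ on $[\delta/8,7\delta/8]$. On the cylinder we shall use the elementary inequalities
\begin{equation}\label{eq:trace}
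\av\sup_y|w|^2\lesssim\|w\|_{H^1}^2,\qquad
|w(\theta,y)-w(\theta,y')|\le|y-y'|^{1/2}\|\partial_yw(\theta,\cdot)\|_{L^2}.
\end{equation}

\begin{lemma}\label{lem:reg}
For a $K$-medium and $|\xi|\le K/4$, we have
\[
\|\chi U\|_{H^2}+\|\chi G\chi\|_{H^{-1}\to H^1}\le B .
\]
In these norms, $\chi U$ and $\chi G\chi$ differ by at most $B\sigma^{1/2}$ from their values for $(f_0,k_1)$.
\end{lemma}

\begin{proof}
The function $w=Gs$ satisfies $\|w\|_{L^2}\lesssim\|s\|_{L^2}$ and
\[
-\big((\partial_\theta+i\xi)^2+\partial_y^2+k_2^2e^{2y}+W\big)w=s .
\]
Interior regularity gives $\|\chi G\|_{L^2\to H^2}\le B$. Transposition and interpolation give the bound from $H^{-1}$ to $H^1$. The function $U$ solves the homogeneous equation and is treated in the same way.

Mark the objects of $(f_0,k_1)$ by a superscript $0$. By \eqref{eq:trace}, $\|(W-W^0)w^0\|_{L^2}\le B\sigma^{1/2}\|s\|_{L^2}$. The identity
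\[
(1-G_\circ W)(w-w^0)=(G_\circ-G_\circ^0)(s+W^0w^0)+G_\circ(W-W^0)w^0
\]
gives the same bound for $\|w-w^0\|_{L^2}$. The difference solves the elliptic equation with source $(W-W^0)w^0$. We conclude as before, and likewise for $U-U^0$.
\end{proof}

\subsection{The second shape variation}

From now on $K=K_i$ with $i<i_*$, and $K'=K_{i+1}=K/L^9$. The new frequencies will lie in the band
\[
\mathcal J=[K'L^4,K'L^8]=\nu_*I,\qquad\nu_*=K'L^6 .
\]
For a function $A(\theta)$, define the layer operator $\tau_A$ by
\[
\langle w,\tau_Aw'\rangle=c\av\big(A\,(r\,w^Tw')|_{r=1+f}\big).
\]
For $A$ real, even and of period $2\pi/N$, we put
\begin{align*}
b_A(\zeta,\xi)&=\langle U(-\zeta),\tau_AU(\xi)\rangle,\\
S_A(\zeta,\xi)&=\tfrac14\,b_A(\xi,\zeta)\,\big(1-\Gamma(\zeta)M(\zeta)\big)^{-1}\Gamma(\zeta)\,b_A(\zeta,\xi),\\
R_A(\nu,\xi)&=\tfrac c4\av\Big(A^2\,\partial_r\big(rU(-\xi)^TU(\xi)\big)\big|_{r=1+f}\Big)
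+\tfrac14\sum_\pm\big\langle\tau_AU(\mp\xi),G(\nu\pm\xi)\tau_AU(\pm\xi)\big\rangle,\\
Q_A(\nu,\xi)&=R_A(\nu,\xi)+S_A(\nu+\xi,\xi)+S_A(\nu-\xi,-\xi).
\end{align*}
Here $G$ acts on $L^2_K$, so $R_A$ is holomorphic for $|\nu|,|\xi|\le K/8$. By the symmetries above, $R_A$ and $S_A$ are symmetric matrices, and $Q_A(\nu,\cdot)$ satisfies \eqref{eq:sym} for $\nu\in\mathcal J$ and $|\xi|\le K'/4$.

\begin{lemma}\label{lem:second}
Let $(f,\kappa)$ be a $K$-medium, and let
\[
v=\sum_{\nu\in\mathcal J\cap K'\bZ}\sqrt{t_\nu}\,A_\nu(\theta)\cos\nu\theta,
\]
where $t_\nu\ge0$ and the $A_\nu$ are real even trigonometric polynomials of period $2\pi/N$. If $(f+v,\kappa)$ is a $K'$-medium, its effective matrix satisfies
\[
M_v(\xi)=M(\xi)+\sum_\nu t_\nu Q_{A_\nu}(\nu,\xi)+O(B\|v\|_\infty^{5/2}),\qquad|\xi|\le K'/4 .
\]
\end{lemma}

\begin{proof}
We work on $L^2_{K'}$, and write $V=W_v-W$, $U=U(\xi)$ and $U^-=U(-\xi)$. The resolvent identity gives $M_v-M=\langle U^-,VU_v\rangle$ and $U_v=U+GVU_v$. Hence
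\[
M_v-M=\langle U^-,VU\rangle+\langle VU^-,GVU\rangle+\langle VU^-,GVGVU_v\rangle .
\]
Since $e^{2y}dy=r\,dr$, we have $\langle w,Vw'\rangle=c\av\int_{1+f}^{1+f+v}w^Tw'\,r\,dr$. By \eqref{eq:trace}, the norms of $V$ and $V-\tau_v$ from $H^1$ to $H^{-1}$ are $O(\|v\|_\infty)$ and $O(\|v\|_\infty^{3/2})$. In the first term we apply Taylor's formula to $r(U^-)^TU$, which is in $H^2$ near the interface because $H^2$ is an algebra. Lemma~\ref{lem:reg} then gives
\[
M_v-M=\langle U^-,\tau_vU\rangle+\tfrac c2\av\big(v^2\partial_r(r(U^-)^TU)|_{r=1+f}\big)+\langle\tau_vU^-,G\tau_vU\rangle+O(B\|v\|_\infty^{5/2}).
\]

The functions $f,U,U^-,A_\nu$ have frequencies in $K\bZ$, and $G$ preserves frequencies modulo $K$. As $0<\nu\le K/L$, the linear term vanishes. In the quadratic terms, only the products of $e^{i\nu\theta}$ with $e^{-i\nu\theta}$ remain.

Put $\zeta=\nu+\xi$. By \eqref{eq:split}, on $L^2_K$,
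\[
e^{-i\nu\theta}G_\circ(\xi)e^{i\nu\theta}=G_\circ(\zeta)+Y(\zeta)\Gamma(\zeta)\langle Y(\zeta),\cdot\rangle .
\]
Thus $w=e^{-i\nu\theta}G(\xi)e^{i\nu\theta}s$ equals $G(\zeta)s+U(\zeta)a$, where
\[
a=\Gamma(\zeta)\langle Y(\zeta),s+Ww\rangle=\Gamma(\zeta)\big(\langle U(-\zeta),s\rangle+M(\zeta)a\big).
\]
Solving for $a$, with $s=\tau_AU$, produces $S_A(\nu+\xi,\xi)$ and the term of $R_A$ with the upper sign. The frequency $-\nu$ gives the same terms with $\xi$ replaced by $-\xi$, by reflection.
\end{proof}

The role of the corrugation $f_0$ is to let real amplitudes $A$ produce arbitrary couplings, including complex ones.

\begin{lemma}\label{lem:carrier}
Let $\alpha\in\bK^2$ with $|\alpha|\le2$. There is a real even trigonometric polynomial $A$ of period $2\pi/N$ and degree at most $4N$, with $\|A\|_\infty\le B$, having the following property. For the medium $(f_0,k_1)$ and $|\zeta|,|\xi|\le K_0/4$,
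\[
b_A(\zeta,\xi)=\begin{pmatrix}\alpha_1&\alpha_2\\ \alpha_2&O(1)\end{pmatrix}+O(N^{-1/2}).
\]
\end{lemma}

\begin{proof}
All functions here have period $2\pi/N$. Put $x=N\theta$, $t=H/\delta$ and $\gamma=\delta/(2N)$. Let $\mathcal I$ be the operator that multiplies $e^{ijx}$ by $1/|j|$ and annihilates constants. Use the norm $\|w\|_*^2=\delta^{-1}\int_0^\delta\av|w|^2dy$.

By \eqref{eq:Y} and $\|G_\circ\|\lesssim\delta$, the source $s=WU$ equals $c\mathbf 1_{y<H}(1,y/\delta)+O(\delta)$ in this norm. Therefore
\[
\int_0^\delta s\,dy=c\delta\,(t,t^2/2)+O(\delta^2)\quad\text{in }L^2(d\theta).
\]
Let $w=G_\circ s=U-Y$. The bounds on $\partial_yg$ and $\partial_yg_\circ$ give $\|\partial_yw\|_*\lesssim\delta$. So the traces of $w$ on $y=H$ and on $y=0$ differ by $O(\delta^2)$ in $L^2(d\theta)$. The zero harmonic of $w$ is $O(\delta^2)$. For $j\ne0$, \eqref{eq:g} and $|\xi|\le N^{1/2}$ give
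\[
g(|j|N\pm\xi;0,y')=\frac1{2|j|N}+O(N^{-3/2}+\delta).
\]
Using Parseval's identity and $\delta\le N^{-3}$, we obtain
\[
U(\xi)|_{y=H}=(1,t)+c\gamma\big(\mathcal It,\tfrac12\mathcal I(t^2)\big)+O(\gamma N^{-1/2})\quad\text{in }L^2(d\theta).
\]
Set $\varphi_1=2\mathcal It$ and $\varphi_2=t\,\mathcal It+\frac12\mathcal I(t^2)$. In $L^1(d\theta)$ it follows that
\begin{equation}\label{eq:UU}
U(-\zeta)^TU(\xi)|_{y=H}=\begin{pmatrix}1+c\gamma\varphi_1&t+c\gamma\varphi_2\\ t+c\gamma\varphi_2&t^2+O(\gamma)\end{pmatrix}+O(\gamma N^{-1/2}).
\end{equation}

As $\delta\to0$, $t$ tends to $\beta$. For $t=\beta$, the five functions $1,t,t^2,\varphi_1,\varphi_2$ form a basis of $\mathcal T=\operatorname{span}_\bR\{\cos jx:0\le j\le4\}$. Indeed, $1,t,\varphi_1$ span the polynomials of degree at most two in $\mathcal T$, and modulo these
\[
256\,t^2\equiv\cos3x+\tfrac12\cos4x,\qquad256\,\varphi_2\equiv\tfrac{11}{12}\cos3x+\tfrac5{16}\cos4x .
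\]
Hence the map $A\mapsto\av\big(A(1+f_0)(1,t,t^2,\varphi_1,\varphi_2)\big)$ from $\mathcal T$ to $\bR^5$ has a uniformly bounded inverse.

Write $\alpha/c=a+ca'$ with $a,a'\in\bR^2$. This is possible in the absorbing case because $\Im c\ne0$. In the lossless case take $a'=0$. Choose $A\in\mathcal T$ with image $(a_1,a_2,0,a_1'/\gamma,a_2'/\gamma)$. Then $\|A\|_\infty\lesssim1/\gamma$, and \eqref{eq:UU} gives the result.
\end{proof}

Let $\alpha^1,\alpha^2,\alpha^3$ be the column vectors $(1,0),(0,1),(1,1)$. Put $\alpha^{l+3}=e^{i\pi/4}\alpha^l$ if $\bK=\bC$, and $\alpha^{l+3}=\alpha^l$ if $\bK=\bR$. The six matrices $\Pi_l=\alpha^l(\alpha^l)^T$ span $\Sym(\bK)$ over $\bR$. Let $A_l$ be the corresponding amplitudes from Lemma~\ref{lem:carrier}. We use $A_l$ with the frequencies
\[
\mathcal J_l=\mathcal J\cap K'(l+6\bZ),\qquad1\le l\le6 .
\]

\subsection{Hiding a change of wavenumber}

Let
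\[
\Theta=\frac\delta2\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad T(X)=(1-\Theta X)(1+\Theta X)^{-1}.
\]
We shall see in Lemma~\ref{lem:data} that $T(M)$ carries Cauchy data across the layer. The matrix $\Theta X$ is traceless exactly when $X$ is symmetric. Also, the Cayley transform is biholomorphic from a neighborhood of $0$ in the traceless matrices onto a neighborhood of $1$ in $SL_2(\bC)$.

Write $\tilde k_1=e^\eta k_1$ with $|\eta|\lesssim|\tilde k_1-k_1|\le\sigma$. The solutions of $w''=(\xi^2-k_1^2e^{2y})w$ are entire in $y$. Let $Z(\xi)\in SL_2(\bC)$ send their data $(w,\delta w')^T$ at $y=0$ to their data at $y=\eta$. It is even and entire in $\xi$. For an integer $n$, $Z(n)$ sends the data at $0$ of the Bessel function $J_{|n|}(k_1e^y)$ to those of $J_{|n|}(\tilde k_1e^y)$.

If $\sigma$ is a sufficiently small power of $N$, then $Z=1+O(B|\eta|)$ for $|\xi|\le K_0$. We can then define a holomorphic map $\Psi_\xi$ on symmetric matrices with $|X|\le1$ by
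\begin{equation}\label{eq:Psi}
T(\Psi_\xi(X))=T(X)Z(\xi),\qquad\Psi_\xi(X)=X+O(B|\eta|).
\end{equation}
By Cauchy's estimates, the first two derivatives of $\Psi_\xi-\mathrm{id}$ are also $O(B|\eta|)$ for $|X|\le1/2$.

Let $(f,k_1)$ and $(\tilde f,\tilde k_1)$ be $K$-media with effective matrices $M$ and $\tilde M$. Their \emph{mismatch} is
\[
E(\xi)=\Psi_\xi(\tilde M(\xi))-M(\xi),\qquad|\xi|\le K/4 .
\]
It is holomorphic and satisfies \eqref{eq:sym}. Let $Q_l$ be the function $Q_{A_l}$ of the first medium. Let $\tilde Q_l$ be the image under $D\Psi_\xi(\tilde M(\xi))$ of the function $Q_{A_l}$ of the second. Both satisfy \eqref{eq:sym}. Finally, let $R_l$ be the function $R_{A_l}$ of $(f_0,k_1)$. By Lemma~\ref{lem:reg}, $|R_l|\le B$ for $|\nu|,|\xi|\le K/8$.

\begin{lemma}\label{lem:normal}
Fix $\sigma=N^{-s_0}$ with $s_0$ a sufficiently large constant. For $\nu\in\mathcal J$ and $|\xi|\le K'/4$, each of $Q_l$ and $\tilde Q_l$ has the form
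\[
\frac{\Pi_l}8\Big(\frac1{\nu+\xi}+\frac1{\nu-\xi}\Big)+R_l(\nu,\xi)+D_\nu(\xi)+O(e^{-L}).
\]
Here $D_\nu$, which depends on $l$ and on the medium, is holomorphic on
\[
\Omega_\nu=\{|\xi|\le K/8,\ |\xi-\nu|\ge L^2,\ |\xi+\nu|\ge L^2\},
\]
and satisfies $|D_\nu(\xi)|\lesssim L^{-4}\big(|\nu+\xi|^{-1}+|\nu-\xi|^{-1}\big)$ there.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reg} and \eqref{eq:trace}, $b_{A_l}$ and $R_{A_l}$ differ by $O(B\sigma^{1/2})$ from their values for $(f_0,k_1)$. Applying $D\Psi_\xi$ changes $R_{A_l}$ by $O(B\sigma)$, and $S_{A_l}$ by a relative error $O(B\sigma)$. We choose $s_0$ so that all these errors are at most $1/N$. Since $1/N\le L^{-4}/K$, the errors in $R_{A_l}$ can be included in $D_\nu$.

Lemma~\ref{lem:carrier} gives $b_{A_l}=O(1)$. So replacing $\Gamma$ by $\Gamma^\sharp$ in $S_{A_l}(\nu\pm\xi,\pm\xi)$ costs $O(e^{-L})$ when $|\xi|\le K'/4$. The resulting function of $(\zeta,\xi)$ is holomorphic for $L^2\le|\zeta|\le K/4$ and $|\xi|\le K/4$. By Lemmas~\ref{lem:sharp} and~\ref{lem:carrier} and $M=O(\delta)$, it equals $(\Pi_l+O(L^{-4}))/(8\zeta)$.
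\end{proof}

The next proposition is the main step. The squared amplitudes $t_\nu$ are nonnegative, which is why both obstacles must be modified.

\begin{proposition}[Correction step]\label{prop:step}
Suppose that the $K$-media $(f,k_1)$ and $(\tilde f,\tilde k_1)$ satisfy $|E|\le\rho\le1$ for $|\xi|\le K/4$. There are real even trigonometric polynomials $v,\tilde v$ of period $2\pi/K'$ and degree at most $5N$, with
\[
\|v\|_\infty+\|\tilde v\|_\infty\le B\rho^{1/2},
\]
having the following property. If $(f+v,k_1)$ and $(\tilde f+\tilde v,\tilde k_1)$ are $K'$-media, their mismatch is at most $B(\rho^{5/4}+e^{-L}\rho)$ for $|\xi|\le K'/4$.
\end{proposition}

\begin{proof}
Let $\mathcal X$ be the real Banach space of continuous matrix functions on $\{|\xi|\le K'/4\}$ satisfying \eqref{eq:sym}, with the supremum norm. For $F\in\mathcal X^*$, let $\lambda(F)$ be the largest of the numbers
\[
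0,\qquad F(Q_l(\nu,\cdot)),\qquad-F(\tilde Q_l(\nu,\cdot))\qquad(1\le l\le6,\ \nu\in\mathcal J_l).
\]
We first prove that
\begin{equation}\label{eq:dual}
F(E)\le B\rho\big(\lambda(F)+e^{-L}\|F\|\big).
\end{equation}

\emph{Step 1: the Cauchy transform of $F$.} By the Hahn--Banach and Riesz theorems, $F(X)=\Re\int X:d\mu$ for a matrix measure $\mu$ on the disk with $\|\mu\|\lesssim\|F\|$. We use this formula to extend $F$ to all continuous matrix functions. After averaging over the symmetries \eqref{eq:sym}, $\mu$ is even and its moments $\mu_j=\int\xi^jd\mu$ lie in $\Sym(\bK)$. Put
\[
\Phi(z)=\int\frac{d\mu(\xi)}{z-\xi},\qquad P(z)=\sum_{j=0}^L\mu_jz^{-j},\qquad\mathcal N=\sup_{\mathcal J}|P|+e^{-L}\|F\| .
\]
For $|z|\ge K'$ we have $z\Phi(z)=P(z)+O(e^{-L}\|F\|)$. Apply the first part of Lemma~\ref{lem:laurent} to the entries of $P(\nu_*x)$. Since $P$ is even and holomorphic at infinity, and $\nu_*L^{-4}\ge L^2$, we get
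\begin{equation}\label{eq:Phi}
|\Phi(z)|\lesssim\mathcal N/|z|\qquad\text{if }|z|\ge\nu_*\ \text{ or }\ \operatorname{dist}(z,\mathcal J\cup-\mathcal J)\le L^2 .
\end{equation}

If $X$ is holomorphic on a region $\Omega$ containing the support of $\mu$ in its interior, Cauchy's formula gives
\[
\int X:d\mu=\frac1{2\pi i}\oint_{\partial\Omega}X(z):\Phi(z)\,dz .
\]
We apply this to $E$ on the disk of radius $K/8$, and to $D_\nu$ on $\Omega_\nu$, whose boundary consists of three circles. By \eqref{eq:Phi},
\begin{equation}\label{eq:FE}
|F(E)|\lesssim\rho\,\mathcal N,\qquad|F(D_\nu)|\lesssim L^{-4}\mathcal N/\nu .
\end{equation}

\emph{Step 2: a bound for $\mathcal N$.} The functions $Q_l$ and $\tilde Q_l$ have the same first two terms in Lemma~\ref{lem:normal}. The definition of $\lambda(F)$ bounds $F(Q_l)$ from above and $F(\tilde Q_l)$ from below. After multiplication by $\nu$, we obtain for $\nu\in\mathcal J_l$
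\[
\Big|\tfrac14\Re\big(\Pi_l:P(\nu)\big)+\nu F(R_l(\nu,\cdot))\Big|\lesssim K\lambda(F)+L^{-4}\mathcal N+Be^{-L}\|F\| .
\]
Replace $R_l$ by its Taylor polynomial of degree $L-1$ in $\nu$. As $\nu\le K/L$, the error is $O(B(8/L)^L\|F\|)$, which fits in the last term. The expression on the left becomes a Laurent polynomial of degree $L$ in $\nu$. Its part with nonpositive powers is exactly $\frac14\Re(\Pi_l:P(\nu))$. The second part of Lemma~\ref{lem:laurent}, with $I'=\mathcal J_l/\nu_*$, bounds this part on all of $\mathcal J$.

For real $\nu$ we have $P(\nu)\in\Sym(\bK)$, and the $\Pi_l$ span this space over $\bR$. Hence
\[
\mathcal N\lesssim LK\lambda(F)+L^{-3}\mathcal N+Be^{-L}\|F\| .
\]
For large $L$ the middle term is absorbed. Together with \eqref{eq:FE}, this proves \eqref{eq:dual}.

\emph{Step 3: the new corrugations.} The right side of \eqref{eq:dual} is the support function of the closed convex set
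\[
B\rho\operatorname{conv}\big\{0,\ Q_l(\nu,\cdot),\ -\tilde Q_l(\nu,\cdot)\big\}+\{\|X\|\le B\rho e^{-L}\}\subset\mathcal X .
\]
By the separation theorem, this set contains $E$. So there are $t_\nu,\tilde t_\nu\ge0$, with total sum at most $B\rho$, such that
\[
E=\sum_l\sum_{\nu\in\mathcal J_l}\big(t_\nu Q_l(\nu,\cdot)-\tilde t_\nu\tilde Q_l(\nu,\cdot)\big)+O(B\rho e^{-L})\quad\text{in }\mathcal X .
\]
Let $v=\sum_l\sum_{\nu\in\mathcal J_l}\sqrt{t_\nu}A_l\cos\nu\theta$, and define $\tilde v$ likewise. There are at most $K$ terms, so the stated bounds on size and degree hold. By Lemma~\ref{lem:second} and Taylor's formula for $\Psi_\xi$, the new mismatch is
\[
E-\sum_l\sum_{\nu\in\mathcal J_l}\big(t_\nu Q_l(\nu,\cdot)-\tilde t_\nu\tilde Q_l(\nu,\cdot)\big)+O(B\rho^{5/4}).\qedhere
\]
\end{proof}

\subsection{Proofs concerning the deterministic case}

We first show that a small mismatch makes the two media indistinguishable. In the next lemma, $K=K_{i_*}$ is allowed.

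\begin{lemma}\label{lem:data}
If the $K$-media $(f,k_1)$ and $(\tilde f,\tilde k_1)$ satisfy $|E|\le e^{-L}$ for $|\xi|\le K/4$, then
\[
\|\Lambda_{\Od_f,k_1}-\Lambda_{\Od_{\tilde f},\tilde k_1}\|\lesssim e^{-c_1L},
\]
with $c_1>0$ independent of $L$.
\end{lemma}

\begin{proof}
Let $u,\tilde u$ be the fields of the two media for Robin data of norm one. They are bounded in $H^1(\D)$, and locally in $H^2$. Let $u_n(y),\tilde u_n(y)$ be their Fourier coefficients. By Green's formula, the right side of \eqref{eq:aless} equals $2\pi\sum_n\omega_n$, where
\[
\omega_n=u_n\tilde u_{-n}'-u_n'\tilde u_{-n}
\]
is constant for $3\delta/4\le y<\ell$. Near $y=\ell/2$ both fields are analytic with uniform bounds. The terms with $|n|>L$ therefore have a sum that is exponentially small in $L$.

Fix $|n|\le L$. In the strip, put $w=\sum_{j\in K\bZ}u_{n+j}e^{ij\theta}$ and $s=Ww$. Since $W$ has period $2\pi/K$, equation \eqref{eq:cyl} gives
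\[
(-\partial_y^2+(n+j)^2-q)u_{n+j}=s_j\qquad(y<\ell).
\]
For $j\neq0$, the function $u_{n+j}$ is square integrable at $-\infty$ because $u\in H^1$. Multiply it by a cutoff equal to $1$ for $y\le\ell/2$ and vanishing near $\ell$. By \eqref{eq:g}, on $(0,\delta)$ we get $u_{n+j}=\int g(|n+j|)s_j\,dy'+O(e^{-\ell|n+j|/4})$. For $j=0$, we have $u_n=Y(n)a+\int g_\circ(n)s_0\,dy'$ for some $a\in\bC^2$. Thus $w=Y(n)a+G_\circ(n)Ww+O(e^{-L})$ in $L^2_K$, and
\[
\langle Y(n),s\rangle=M(n)a+O(e^{-L}).
\]

Let $a^-=(u_n,\delta u_n')^T(0)$, and define $a^+$ by $u_n=Y(n)a^+$ on $[3\delta/4,\delta]$. The formula for $g_\circ$ gives $a^\pm=a\mp\Theta\langle Y(n),s\rangle$. Hence
\[
a^+=T(M(n))a^-+O(e^{-L}).
\]
In the same way, $\tilde u_{-n}$ gives $\tilde a^+=T(\tilde M(n))\tilde a^-+O(e^{-L})$. The vectors $a^-$ and $\tilde a^-$ are bounded.

For $y<0$, the coefficients $u_n$ and $\tilde u_{-n}$ are multiples of $J_{|n|}(k_1e^y)$ and $J_{|n|}(\tilde k_1e^y)$. So $\tilde a^-=Z(n)a'$, where $a'$ is bounded and $\det(a^-,a')=0$. By \eqref{eq:Psi} and the hypothesis, $\tilde a^+=T(M(n))a'+O(e^{-L})$. It follows that
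\[
|\omega_n|=\delta^{-1}|\det(a^+,\tilde a^+)|\le Be^{-L}.
\]
We sum over $|n|\le L$ and use $\log B\lesssim(\log L)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s>s_0$ be a large constant, and assume $|\tilde k_1-k_1|\le N^{-2s}$. Put $\rho_i=N^{-s(9/8)^i}$. Since $(9/8)^{i_*}\ge L$, there is a first index $i'\le i_*$ with $\rho_{i'}\le e^{-L}$. For each $i\le i'$ we construct $K_i$-media $(f_i,k_1)$ and $(\tilde f_i,\tilde k_1)$ with mismatch at most $\rho_i$.

We start with $\tilde f_0=f_0$. The operators $G_\circ$ and $W$ are Lipschitz in $\kappa$, so \eqref{eq:Psi} gives $|E|\le B|\eta|\le\rho_0$ for large $s$.

For $i<i'$, we apply Proposition~\ref{prop:step} with $\rho=\rho_i$. The exponent of $B$ there depends neither on $i$ nor on $s$. The corrections made up to this step have total size at most $i_*BN^{-s/2}$, which is less than $\sigma$ for large $s$. The corrected pairs are therefore $K_{i+1}$-media. Since $e^{-L}<\rho_i$, their mismatch is at most $2B\rho_i^{5/4}\le\rho_i^{9/8}=\rho_{i+1}$, again for large $s$.

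Take $f=f_{i'}$ and $\tilde f=\tilde f_{i'}$. These polynomials are positive, bounded by $\delta$, and of degree at most $5N$. By Bernstein's inequality their $C^m$ norms are $O(N^m\delta)=O(1/N)$. By Lemma~\ref{lem:data}, the data differ by at most $\varepsilon$ if $L=\lceil C'|\log\varepsilon|\rceil$ with $C'$ large. Finally, $\log N\lesssim(\log L)^2$ shows that $\eta_\varepsilon\le N^{-2s}\le1/(5N)$ if $C$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
For the first assertion, extend $J_n(k_1r)e^{\pm in\theta}$ outside $\mathbb B$ by solving the radial equation with wavenumber $k_2$. This gives two fields $u_\pm$ for $(\mathbb B,k_1)$, with Robin data $h_\pm$. On bounded sets $J_n(z)=(z/2)^n(1+O(1/n))/n!$, so we can fix $n$ with $\int_{\mathbb B}u_+u_-\ne0$. In \eqref{eq:aless} for $(\Od_f,\kappa)$ and $(\Od_f,\kappa')$ with data $h_\pm$, the factor multiplying $\kappa^2-\kappa'^2$ then stays away from zero, by continuity.

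For the second assertion, let $\varepsilon$ be the distance between the Born data, which we may assume small. Put
\[
p=(\kappa^2-k_2^2)\mathbf 1_\Od-(\kappa'^2-k_2^2)\mathbf 1_{\Od'} .
\]
For $\xi\in\bR^2$, choose a unit vector $\omega\perp\xi$ and set $\zeta_\pm=\xi/2\pm(k_2^2-|\xi|^2/4)^{1/2}\omega$. The functions $e^{-i\zeta_\pm\cdot x}$ are background solutions with product $e^{-i\xi\cdot x}$. Hence $|\hat p(\xi)|\lesssim\varepsilon e^{C|\xi|}$. The function $p$ is bounded and equals $\kappa^2-\kappa'^2$ on $\mathbb B$. Testing it against $(t/\pi)e^{-t|x|^2}$, with $t\ge1$, gives
\[
|\kappa^2-\kappa'^2|\lesssim e^{-t}+\varepsilon\int_{\bR^2}e^{C|\xi|-|\xi|^2/(4t)}d\xi\lesssim e^{-t}+\varepsilon e^{C't}.
\]
We choose $t=|\log\varepsilon|/(1+C')$, or let $t\to\infty$ if $\varepsilon=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Let $c=k_1^2-k_2^2$. Define $\tilde k_1$ near $k_1$ by $\tilde k_1^2-k_2^2=(1+it)c$, where $t$ is a small positive multiple of $\eta_\varepsilon$. Then
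\[
c^{-1}\int_\D(k^2-\tilde k^2)=|\Od_f|-(1+it)|\Od_{\tilde f}| ,
\]
and the imaginary part of this number has modulus at least $\pi t$.
\end{proof}

\subsection{Proof for the case with uncertainties}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
We use Le Cam's two-point argument. Apply Theorem~\ref{thm:main} with $\varepsilon^2$ in place of $\varepsilon$, and with $|\tilde k_1-k_1|=\eta_{\varepsilon^2}$. The two vectors of observations are Gaussian, with standard deviation $\varepsilon$ in each coordinate. Their means are at distance at most $\varepsilon^{3/2}$, so their laws differ by $O(\varepsilon^{1/2})$ in total variation.

The events $\{|\hat\kappa-k_1|<\eta_{\varepsilon^2}/2\}$ and $\{|\hat\kappa-\tilde k_1|<\eta_{\varepsilon^2}/2\}$ are disjoint. For one of the two media, the error is therefore at least $\eta_{\varepsilon^2}/2$ with probability at least $\frac12-O(\varepsilon^{1/2})$. Enlarging $C$ gives the statement.
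\end{proof}

\end{document}
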